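# Sparse LP relaxations for the Asymmetric Traveling Salesman Problem: sharp constants and fewer non-zero variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen gave an LP relaxation of the Asymmetric Traveling Salesman Problem (ATSP) whose extreme solutions have at most $2n-2$ non-zero variables. He proved that it loses a factor of at most 24 against the Held-Karp relaxation. We give an LP with the same sparsity that loses a factor of 2, and we show that the exact factor for Nguyen's LP is 3. The factor 2 is the best possible within a large class of LPs that contains both.

We also go below $2n-2$. For metric costs, fixed $0<\varepsilon<1$ and large $n$, we construct a polynomial-time solvable LP lower bound for the ATSP whose extreme solutions have at most $2n-n^{1-\varepsilon}$ non-zero variables. Its constraints do not depend on the costs, and it loses a factor of at most $2\lceil 2/\varepsilon\rceil$.

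**Key words:** ATSP, LP relaxation, extreme solution, sparsity

## 1 Introduction

An instance of the ATSP is a directed graph with nonnegative edge costs, and the task is to find a cheapest closed walk through all the vertices. An instance is *metric* if the graph is complete and the costs obey the triangle inequality. In that case some optimal walk is a Hamiltonian cycle. This paper asks how sparse the extreme solutions of a tractable LP for the problem can be, and how much strength must be given up in return.

**Notation.** Let $G=(V,E)$ be a loopless directed graph on $n\ge2$ vertices. For $x\in\mathbb R^E$ and $S\subseteq V$, let $\mathrm{in}_x(S)$ and $\mathrm{out}_x(S)$ be the total value of the edges entering and leaving $S$. The vector $x$ is *balanced* if $\mathrm{in}_x(v)=\mathrm{out}_x(v)$ for every vertex $v$. For a partition $\mathcal P$ of $V$, let $\delta(\mathcal P)$ be the set of edges whose ends lie in different parts. We write $E(S)$ for the edges inside $S$, and $\chi_F$ for the incidence vector of an edge set $F$.

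The benchmark is the Held-Karp relaxation [7]:

$$
\begin{aligned}
\min\quad & c\cdot x\\
\text{subject to}\quad & \mathrm{in}_x(S)\ge1\qquad \forall\,\emptyset\ne S\subsetneq V,\\
& x\text{ balanced},\quad x\ge0 .
\end{aligned}\tag{1}
$$

Nguyen [10, 11] fixed a root $r$ and merged the two kinds of constraints, using positive weights $a$ and $b$:

$$
\begin{aligned}
\min\quad & c\cdot x\\
\text{subject to}\quad & (a+b)\,\mathrm{in}_x(S)-b\,\mathrm{out}_x(S)\ge a\qquad \forall\,\emptyset\ne S\subseteq V-r,\\
& \mathrm{in}_x(r)=\mathrm{out}_x(r)=1,\quad x\ge0 .
\end{aligned}\tag{2}
$$

Say that an LP *has factor* $\rho$ if, for each of its solutions $x$, there is a solution $y$ of (1) with $y\le\rho x$ in every coordinate. Then $y$ lies on the support of $x$ and costs at most $\rho$ times as much. Hence the integrality gap of the LP is at most $\rho\alpha$, where $\alpha$ is the integrality gap of (1).

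The main theorem of [10] gives factor 24 for $a=b=1$. The same paper shows that extreme solutions have at most $2n-2$ non-zero variables, and suggests looking for weights that minimize the constants.

**The new LP.** If the inequalities of (2) are summed over the parts of a partition of $V-r$, all terms involving $b$ cancel. What remains is a partition inequality of the kind familiar from spanning trees. We keep inequalities of this kind and restore exact balance:

$$
\begin{aligned}
\min\quad & c\cdot x\\
\text{subject to}\quad & x(\delta(\mathcal P))\ge|\mathcal P|-1\qquad \forall\text{ partitions }\mathcal P\text{ of }V,\\
& x\text{ balanced},\quad x\ge0 .
\end{aligned}\tag{3}
$$

**Our results.** In Section 2 we prove that (3) has factor 2 and retains the bound $2n-2$ (Theorem 1). We also show that the best factor for (2) is exactly $2+a/b$ (Theorem 2). Thus no choice of weights in (2) matches (3).

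Section 3 considers a much freer way of merging constraints, in which each vertex contributes an arbitrary linear combination of degree equations. For $n\ge4$, no such LP has factor below 2, and neither does (3) (Theorem 3).

Section 4 shows that $2n-2$ is not the limit for a constant factor (Theorem 4). The LP constructed there is a lower bound for metric instances, and its constraints do not depend on the costs. For example, for large $n$ it achieves factor 22 with at most $2n-n^{0.82}$ non-zero variables. This improves both parameters of [10] at once.

| LP | Non-zero variables | Factor |
|---|---|---|
| (2) with $a=b=1$, as analyzed in [10] | $2n-2$ | $24$ |
| (2) with $a=b=1$, Theorem 2 | $2n-2$ | $3$ (tight) |
| (3), Theorems 1 and 3 | $2n-2$ | $2$ (tight) |
| Theorem 4 (metric costs, fixed $\varepsilon$, large $n$) | $2n-n^{1-\varepsilon}$ | $2\lceil2/\varepsilon\rceil$ |

Tightness here concerns the ratio of the two LP values on a single instance. We do not determine the worst-case integrality gaps, and we do not improve the bound on $\alpha$. We leave open whether a constant factor is possible with $(2-\varepsilon)n$ non-zero variables.

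**Related Work.** Vempala and Yannakakis [15] proved that extreme solutions of the Held-Karp relaxation have at most $3n-2$ non-zero variables; see Goemans [5] for a refinement. The closest work to ours is Nguyen's. The constant 24 is taken from his conference paper [10]. We have consulted only the abstract of the journal version [11], which gives the bound $2n-2$ and an unspecified constant.

Charikar, Goemans and Karloff [2] showed that $\alpha\ge2$, and Svensson, Tarnawski and Végh [13] showed that $\alpha$ is finite. After improvements by Traub and Vygen [14] and Vygen [16], Hajiaghayi and Yun [6] obtained $\alpha<12.27$. With this bound, the integrality gap of (3) is below 25. For (2) with $a=b=1$ it is below 37, where the factor 24 gives about 294. These rounding algorithms output sparse solutions, but they do not provide a tractable LP all of whose extreme solutions are sparse.

We use several known ideas. The comparison with trees goes back to Held and Karp [7], and Asadpour et al. [1] used it for the ATSP. Partition inequalities and uncrossing are classical [12]. Our proof of Theorem 2 follows Nguyen in applying Hoffman's theorem and in comparing a set with its complement in $V-r$. Section 4 borrows from Frieze, Galbiati and Maffioli [4] the idea of covering vertices by cycles and connecting only a subset of them. In our setting that subset must come from a list fixed before the costs are known.

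## 2 The new LP has factor 2, and Nguyen's LP has factor exactly $2+a/b$

The upper bounds in this section hold on every directed graph and do not use the triangle inequality.

**Theorem 1.** *Every solution of (1) is a solution of (3). Conversely, if $x$ is a solution of (3), then $2x$ is a solution of (1). If $x$ is also integral, then $x$ itself is a solution of (1). The LP (3) can be solved in polynomial time, and its extreme solutions have at most $2n-2$ non-zero variables.*

The sparsity comes from the following lemma. Call a partition $\mathcal P$ *tight* for $x$ if $x(\delta(\mathcal P))=|\mathcal P|-1$.

**Lemma 1.** *Let $x$ be a solution of (3) with support $F$, and let*
$$\mathcal D=\{\delta(\mathcal P)\cap F:\mathcal P\text{ is tight}\}.$$
*The vectors $\chi_D$ with $D\in\mathcal D$ span a space of dimension at most $n-1$.*

*Proof.* Let $\mathcal P$ and $\mathcal P'$ be tight. Let $\mathcal M$ be their coarsest common refinement and $\mathcal J$ their finest common coarsening. Then
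$$\delta(\mathcal M)=\delta(\mathcal P)\cup\delta(\mathcal P'),\qquad \delta(\mathcal J)\subseteq\delta(\mathcal P)\cap\delta(\mathcal P').$$
Form the bipartite graph that joins a part of $\mathcal P$ to a part of $\mathcal P'$ whenever they intersect. It has $|\mathcal M|$ edges and $|\mathcal J|$ components, so $|\mathcal M|+|\mathcal J|\ge|\mathcal P|+|\mathcal P'|$. Consequently
$$
\begin{aligned}
|\mathcal P|+|\mathcal P'|-2&=x(\delta(\mathcal P))+x(\delta(\mathcal P'))
\ge x(\delta(\mathcal M))+x(\delta(\mathcal J))\\
&\ge|\mathcal M|+|\mathcal J|-2\ge|\mathcal P|+|\mathcal P'|-2 .
\end{aligned}
$$
Equality holds throughout. Hence $\mathcal M$ and $\mathcal J$ are tight, and $\delta(\mathcal J)\cap F=\delta(\mathcal P)\cap\delta(\mathcal P')\cap F$. So $\mathcal D$ is closed under union and intersection. It contains $\emptyset$, which comes from the one-part partition.

Take a maximal chain $\emptyset=D_0\subsetneq D_1\subsetneq\dots\subsetneq D_k$ in $\mathcal D$. The values $x(D_i)$ are distinct integers between $0$ and $n-1$, so $k\le n-1$.

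Let $D\in\mathcal D$. By maximality, $D\cup D_k=D_k$, and each set $(D\cap D_i)\cup D_{i-1}$ equals $D_{i-1}$ or $D_i$. Thus $D$ is a union of some of the $k$ disjoint sets $D_i\setminus D_{i-1}$. The lemma follows. □

*Proof of Theorem 1.* If $x$ solves (1) and $|\mathcal P|\ge2$, then
$$x(\delta(\mathcal P))=\sum_{S\in\mathcal P}\mathrm{in}_x(S)\ge|\mathcal P|.$$
So $x$ solves (3).

Conversely, let $x$ solve (3), and let $\emptyset\ne S\subsetneq V$. Balance and the inequality for $\{S,V\setminus S\}$ give
$$2\,\mathrm{in}_x(S)=\mathrm{in}_x(S)+\mathrm{out}_x(S)\ge1 .$$
So $2x$ solves (1). For integral $x$, the same inequality forces $\mathrm{in}_x(S)\ge1$.

Partition inequalities can be separated in polynomial time for nonnegative vectors [3], so the ellipsoid method solves (3).

Finally, suppose that the support $F$ of a solution $x$ has more than $2n-2$ edges. The balance equations have rank at most $n-1$. By Lemma 1, there is then a balanced vector $w\ne0$, supported on $F$, with $w(\delta(\mathcal P))=0$ for every tight $\mathcal P$. For small $\eta>0$, both $x+\eta w$ and $x-\eta w$ solve (3). Hence $x$ is not extreme. □

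We now turn to (2).

**Theorem 2.** *Let $a,b$ be positive rationals, and let $x$ be a solution of (2). A solution $y$ of (1) with*
$$y\le(2+a/b)\,x$$
*can be found in polynomial time. If $x$ is integral, one can find an integral solution of (1) with $y\le\lceil1+a/b\rceil x$.*

*For every $n\ge3$, there is a metric instance on which (1) has value $1$ and (2) has value $1/(2+a/b)$.*

**Lemma 2 (Hoffman [8]; see also [12]).** *Let $l\le u$ be vectors in $\mathbb R^E$. A balanced vector $w$ with $l\le w\le u$ exists if and only if $\mathrm{out}_l(S)\le\mathrm{in}_u(S)$ for all $S\subseteq V$. Such a vector can be found in polynomial time, and can be taken integral when $l$ and $u$ are integral.*

**Lemma 3.** *Every solution $x$ of (2) satisfies:*

1. *$b\,\mathrm{out}_x(S)\le(a+b)\,\mathrm{in}_x(S)$ for all $S\subseteq V$;*
2. *$\mathrm{in}_x(S)\ge\dfrac{a+b}{a+2b}$ for all $\emptyset\ne S\subseteq V-r$.*

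*Proof.* Put
$$d(S)=\mathrm{in}_x(S)-\mathrm{out}_x(S),\qquad f(S)=a\,\mathrm{in}_x(S)+b\,d(S).$$
The function $d$ is additive over vertices, and $d(r)=d(V)=0$. The inequalities of (2) read $f(S)\ge a$.

The first claim says that $f(S)\ge0$. This is clear if $r\notin S$ or $S=\{r\}$. Otherwise let $S'=S-r$. An edge entering $S'$ either enters $S$ or leaves $r$, so $\mathrm{in}_x(S')\le\mathrm{in}_x(S)+1$. Since $d(S')=d(S)$, we get $f(S)\ge f(S')-a\ge0$.

For the second claim, we first show that
$$\mathrm{in}_x(S)+\mathrm{out}_x(S)\ge1 .\tag{4}$$
For $S=V-r$, this follows from the root equations. Otherwise let $T=(V-r)\setminus S$. As $d(S)+d(T)=0$, adding the constraints for $S$ and $T$ gives $\mathrm{in}_x(S)+\mathrm{in}_x(T)\ge2$. An edge entering $T$ leaves $S$ or $r$, so $\mathrm{in}_x(T)\le\mathrm{out}_x(S)+1$. This proves (4). Therefore
$$(a+2b)\,\mathrm{in}_x(S)=f(S)+b\bigl(\mathrm{in}_x(S)+\mathrm{out}_x(S)\bigr)\ge a+b .\qquad\square$$

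*Proof of Theorem 2.* By Lemma 2 and the first part of Lemma 3, there is a balanced $w$ with $bx\le w\le(a+b)x$. Set
$$y=\frac{a+2b}{b(a+b)}\,w .$$
Then $y\le(2+a/b)x$. The second part of Lemma 3 gives $\mathrm{in}_y(S)\ge1$ for nonempty $S\subseteq V-r$. Balance gives the same for the complements of these sets, so $y$ solves (1).

If $x$ is integral, apply Lemma 2 with $l=x$ and $u=\lceil1+a/b\rceil x$. The resulting integral balanced vector enters every nonempty subset of $V-r$ with positive value. Hence it solves (1).

For the last statement, take the complete graph and distinct vertices $u,v\ne r$. Put value 1 on a directed cycle through $V-v$, and set
$$x_{uv}=\frac{a+b}{a+2b},\qquad x_{vu}=\frac{b}{a+2b}.$$
The root equations hold. Consider the left side of the constraint for a set $S$. The edges $uv$ and $vu$ together contribute $a$ if $v\in S$ and $u\notin S$, and contribute $0$ in all other cases. The cycle contributes at least $a$ unless $S=\{v\}$. So $x$ solves (2).

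Give cost 1 to the edges leaving $v$ and cost 0 to all others. These costs are metric, and (1) has value 1. The cost of $x$ is $b/(a+2b)$, which is optimal for (2) by the first part of the theorem. □

## 3 Merging degree equations cannot give a factor below 2

In this section $G$ is complete. A *degree form* is a linear combination of the $2n$ affine functions $\mathrm{in}_x(v)-1$ and $\mathrm{out}_x(v)-1$. Degree forms vanish on Hamiltonian cycles. So any choice of degree forms $\ell_v$, one for each $v\in V-r$, gives a relaxation:

$$
\begin{aligned}
\min\quad & c\cdot x\\
\text{subject to}\quad & \mathrm{in}_x(S)+\sum_{v\in S}\ell_v(x)\ge1\qquad \forall\,\emptyset\ne S\subseteq V-r,\\
& \mathrm{in}_x(r)=\mathrm{out}_x(r)=1,\quad x\ge0 .
\end{aligned}\tag{5}
$$

The left side is submodular in $S$, which is the property behind the sparsity proof in [10]. The LP (2) is the case $\ell_v(x)=\frac ba(\mathrm{in}_x(v)-\mathrm{out}_x(v))$. In general, $\ell_v$ may involve the degrees of all the vertices.

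An *oriented 1-tree* consists of an arbitrarily directed spanning tree on $V-r$, one edge leaving $r$, and one edge entering $r$. Let $\mathcal T$ be the convex hull of the incidence vectors of oriented 1-trees.

**Theorem 3.** *Let $n\ge4$, and fix at most $2n-5$ degree forms. Suppose that the feasible region of an LP is independent of the costs and contains every point of $\mathcal T$ at which these forms vanish. Then, on some metric instance, (1) has value $1$ and the LP has value at most $1/2$. This applies in particular to (3) and to every LP of the form (5).*

Put $m=n-1$. Let $\Delta$ be the polytope of pairs $p,q\in\mathbb R^{V-r}$ satisfying
$$p,q\ge0,\qquad p_v+q_v\ge1\quad\forall v,\qquad \sum_vp_v=\sum_vq_v=m .$$

**Lemma 4.** *For every $(p,q)\in\Delta$, there is $x\in\mathcal T$ with $\mathrm{in}_x(v)=p_v$ and $\mathrm{out}_x(v)=q_v$ for all $v\ne r$.*

*Proof.* Apart from nonnegativity, the constraint matrix of $\Delta$ is the incidence matrix of $K_{2,m}$. This matrix is totally unimodular, so $\Delta$ is integral. It therefore suffices to realize each integral pair by an oriented 1-tree.

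Some vertex $u$ has $p_u\ge1$ and $p_u+q_u\ge2$. Otherwise all $m$ vertices would have $(p_v,q_v)=(1,0)$, contrary to $\sum q_v=m$. Take the edge $ru$ and decrease $p_u$ by one.

Next, some vertex $w$ has $q_w\ge1$ and $p_w+q_w\ge2$. Otherwise all vertices would have $(p_v,q_v)=(0,1)$, although now $\sum p_v=m-1>0$. Take the edge $wr$ and decrease $q_w$ by one.

It remains to prove the following for $k\ge2$ vertices. If $p,q$ are nonnegative integer vectors with $p_v+q_v\ge1$ and $\sum p_v=\sum q_v=k-1$, then they are the in-degrees and out-degrees of an oriented tree.

For $k=2$, a single edge works. For $k\ge3$, some $v$ has $p_v+q_v=1$, and by symmetry we may assume $(p_v,q_v)=(0,1)$. Some other vertex $u$ has $p_u\ge1$ and $p_u+q_u\ge2$. Indeed, otherwise the other $k-1$ vertices would all have the pair $(1,0)$, and the entries of $q$ would sum to $1<k-1$. Take the edge $vu$, delete $v$, decrease $p_u$ by one, and apply induction. □

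*Proof of Theorem 3.* On $\mathcal T$ both degrees of $r$ equal 1. Each degree form is therefore a linear function of $(p-\mathbf1,q-\mathbf1)$, where $p$ and $q$ list the other degrees.

The pairs $(p',q')$ with $\sum p'_v=\sum q'_v=0$ form a space of dimension $2n-4$. This space contains a non-zero direction on which all the given linear functions vanish. Start from $(\mathbf1,\mathbf1)\in\Delta$ and move in this direction until an inequality of $\Delta$ becomes tight. This must happen because $\Delta$ is bounded.

At the point reached, some $v$ has $p_v=0$, $q_v=0$, or $p_v+q_v=1$. In each case $\min(p_v,q_v)\le1/2$. By Lemma 4, the LP has a solution with these degrees. If $p_v\le1/2$, give cost 1 to the edges entering $v$. Otherwise give cost 1 to the edges leaving $v$. All other edges cost 0. These costs are metric, the value of (1) is 1, and our solution costs at most $1/2$.

We finish with the two special cases. Each uses $n-1\le2n-5$ forms. Points of $\mathcal T$ satisfy all partition inequalities, so for (3) we take the forms $\mathrm{in}_x(v)-\mathrm{out}_x(v)$ with $v\ne r$. For (5) we take the forms $\mathrm{in}_x(v)-1+\ell_v(x)$ with $v\ne r$. If these vanish at $x\in\mathcal T$, then every nonempty $S\subseteq V-r$ satisfies
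$$\mathrm{in}_x(S)+\sum_{v\in S}\ell_v(x)=|S|-x(E(S))\ge1 .\qquad\square$$

## 4 Extreme solutions with fewer than $2n-2$ non-zero variables

Again $G$ is complete. We apply (3) to only some of the vertices, at a price of two non-zero variables each. The remaining vertices are attached by an integral flow. Whenever this flow visits two of them in succession, it spends three edges on two vertices, and we save one variable.

**Theorem 4.** *Fix an integer $t\ge1$, and put $\sigma=t/(t+1)$. For all sufficiently large $n$, there is an explicit polytope $Q\subseteq\mathbb R_+^E$, depending only on $n$ and $t$, with the following properties.*

1. *The LP $\min\{c\cdot x:x\in Q\}$ can be solved in deterministic polynomial time.*
2. *Every extreme solution has at most $2n-2-n^{\sigma^2}/512$ non-zero variables.*
3. *If $x\in Q$, then $(2t+2)x$ is a solution of (1).*
4. *For every Hamiltonian cycle $H$, there is $x\in Q$ with $c\cdot x\le c(H)$ for all metric costs $c$.*

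For $0<\varepsilon<1$, taking $t+1=\lceil2/\varepsilon\rceil$ gives $\sigma^2>1-\varepsilon$. This is the form stated in the abstract. Taking $t=10$ gives factor 22 and $\sigma^2>0.82$.

A *labeling* is a partition $h=(R,A,B)$ of $V$ with $|R|\ge2$. Write $U=A\cup B$. We associate two polytopes with $h$.

- $X_h$ consists of the solutions of (3) on the complete graph on $R$ that have total value $|R|-1$. They are extended by zero to the other edges.
- $Z_h$ consists of the balanced vectors $z\ge0$ with $\mathrm{in}_z(v)=1$ for all $v\in U$. Only edges of the types $R\to A$, $R\to B$, $A\to B$ and $B\to R$ may be used.

Let $Y_h=\{2x+z:x\in X_h,\ z\in Z_h\}$. This polytope may be empty.

**Lemma 5.** *Every point of $Y_h$ solves (1). Every extreme point of $Y_h$ has at most $2n-2-|A|$ non-zero variables.*

*Proof.* The vector $y=2x+z$ is balanced. Let $\emptyset\ne S\subsetneq V$. If $S$ separates two vertices of $R$, then $\mathrm{in}_y(S)\ge1$ by Theorem 1. Otherwise balance lets us assume that $S\subseteq U$. If $S$ contains a vertex of $A$, that vertex receives one unit from $R$. If it does not, then $S\subseteq B$, and each of its vertices receives one unit from $R\cup A$. So $y$ solves (1).

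An extreme point of $Y_h$ has the form $2x+z$ with $x$ extreme in $X_h$ and $z$ extreme in $Z_h$. Since $X_h$ is a face of the polyhedron (3) on $R$, the vector $x$ has at most $2|R|-2$ non-zero variables.

Splitting each vertex of $U$ into an entry and an exit shows that $Z_h$ is a network flow polytope. So $z$ is integral. It uses $|A|+|B|$ edges with heads in $U$ and $|B|$ edges with heads in $R$. Altogether there are at most
$$2|R|-2+|A|+2|B|=2n-2-|A|$$
non-zero variables. □

A Hamiltonian cycle $H$ induces a cyclic order on $U$. Call $h$ *good for* $H$ if $|U|\ge4t$ and the following two conditions hold.

- **(i)** No $t+1$ consecutive vertices of $H$ all lie in $U$.
- **(ii)** Among any $4t$ consecutive elements of the cyclic order on $U$, at most $t$ lie in $A$.

**Lemma 6.** *If $h$ is good for $H$, there is $y\in Y_h$ with $c\cdot y\le(2t+2)\,c(H)$ for all metric costs $c$.*

*Proof.* Shortcut $H$ to a cycle $C$ on $R$, and put $x=(1-1/|R|)\chi_C$. A partition of $R$ into $j\ge2$ parts is crossed by at least $j$ edges of $C$, and $(1-1/|R|)j\ge j-1$. So $x\in X_h$ and $c\cdot x\le c(H)$. It remains to construct $z\in Z_h$ with $c\cdot z\le2t\,c(H)$.

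*Choosing partners.* Number $U$ cyclically. We give the vertices of $A$ distinct partners in $B$, one at a time. The vertex in position $i$ will receive a partner in one of the positions $i+1,\dots,i+2t$.

A candidate is unavailable only if it is another vertex of $A$ or the partner of one. In both cases, that other vertex of $A$ lies in one of the positions $i-2t+1,\dots,i+2t$. By (ii), these positions contain at most $t-1$ other vertices of $A$. Each of them excludes at most two of the $2t$ candidates, so a partner is available.

*Forming short paths.* For $v\in B$, let $v^+$ be the first vertex of $R$ after $v$ on $H$. If $v$ is the partner of $u$, define $P_v$ to be the path $u\to v\to v^+$. Otherwise define $P_v$ to be the edge $v\to v^+$. Every vertex of $U$ lies on exactly one of these paths.

Route each edge of these paths forward along $H$. Consider an edge $e$ of $H$.

- If $e$ lies on the route of an edge $u\to v$ with $u\in A$, then $u$ is among the last $2t$ vertices of $U$ up to and including the tail of $e$. By (ii), there are at most $t$ such routes.
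- If $e$ lies on the route of an edge $v\to v^+$, then all vertices from $v$ to the tail of $e$ belong to $U$. By (i), there are at most $t$ such routes.

We can therefore remove all the routes from $2t$ copies of $H$. Let $F$ be the remaining multiset of edges. Then $F$ together with the paths $P_v$ is balanced. By the triangle inequality, its cost is at most $2t\,c(H)$.

*Linking the paths.* Regard each $P_v$ as a single edge, and decompose this balanced multigraph into closed trails. Discard the trails that contain no $P_v$. In a remaining trail, each path $P_v$ ends in $R$, and a walk in $F$ leads from there to the start of the next such path, which is in $U$. Replace each of these walks by one edge. The cost does not increase.

The resulting vector $z$ is balanced, uses only the allowed types of edges, and enters each vertex of $U$ exactly once. Hence $z\in Z_h$. The construction did not depend on $c$, so $y=2x+z$ proves the lemma. □

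We now need a short list of labelings with large sets $A$, such that every $H$ has a good labeling in the list. Put $N=n^{\sigma^2}/512$, and take $n$ large enough that $N\ge4t$.

Choose a prime $p$ with $n\le p\le2n$, and identify $V$ with a subset of $\mathbb F_p$. Set
$$k=\Bigl\lfloor\tfrac14\,p\,n^{-1/(t+1)}\Bigr\rfloor,\qquad l=\Bigl\lfloor\tfrac1{16}\,p\,n^{-\sigma/(t+1)}\Bigr\rfloor .$$
Each pair $f,g$ of polynomials over $\mathbb F_p$ of degree at most $t$ defines
$$U=\{v\in V:f(v)\in\{0,\dots,k-1\}\},\qquad A=\{v\in U:g(v)\in\{0,\dots,l-1\}\},$$
together with $B=U\setminus A$ and $R=V\setminus U$. Let $\mathcal H$ consist of the resulting triples that have $|A|\ge N$ and $|R|\ge2$. There are at most $(2n)^{2t+2}$ of them.

**Lemma 7.** *For all sufficiently large $n$, every Hamiltonian cycle has a good labeling in $\mathcal H$.*

*Proof.* Fix $H$, and choose $f$ and $g$ independently and uniformly. By interpolation, the values of either polynomial at any $t+1$ distinct points are independent and uniform [9].

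Write $\beta=k/p$ and $\gamma=l/p$. For large $n$, each floor loses at most a factor of 2. Thus
$$\mu:=\mathbb E|A|=n\beta\gamma\ge\frac{n^{1-(1+\sigma)/(t+1)}}{256}=\frac{n^{\sigma^2}}{256}=2N\ge8 .$$
The events $v\in A$ are pairwise independent. By Chebyshev's inequality,
$$\Pr(|A|<N)\le4/\mu\le1/2 .$$

Condition (i) fails with probability at most $n\beta^{t+1}\le4^{-(t+1)}\le1/16$.

Given any $f$ with $|U|\ge4t$, condition (ii) fails with probability at most $|U|\binom{4t}{t+1}\gamma^{t+1}$. Averaging over $f$, the probability that $|U|\ge4t$ and (ii) fails is at most
$$n\beta\cdot16^t\gamma^{t+1}\le\frac{n^\sigma}{4}\cdot\frac{n^{-\sigma}}{16}=\frac1{64}.$$

These three bounds sum to less than 1, so some pair $f,g$ avoids all three events. For this pair, $|U|\ge|A|\ge N\ge4t$, and both (i) and (ii) hold. Condition (i) also gives $|R|\ge n/(t+1)\ge2$. The labeling therefore belongs to $\mathcal H$ and is good for $H$. □

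*Proof of Theorem 4.* Define
$$Q=\frac1{2t+2}\,\operatorname{conv}\Bigl(\bigcup_{h\in\mathcal H}Y_h\Bigr).$$
To optimize over $Q$, enumerate $\mathcal H$. For each $h$, optimize separately over $X_h$ and $Z_h$, and keep the best feasible result. The first problem is solved by the ellipsoid method as in Theorem 1. The second is a minimum cost flow problem. This proves property 1.

Every extreme point of $Q$ is a scaled extreme point of some $Y_h$, and the feasible region of (1) is convex. So Lemma 5 gives properties 2 and 3. Lemmas 6 and 7 give property 4. □

**Note.** Property 4 compares costs, and does not say that $Q$ contains the Hamiltonian cycles. Containment can be obtained without changing the LP value. Let $K$ be the cone generated by the unit vectors and by the vectors $\chi_{uv}+\chi_{vw}-\chi_{uw}$ for distinct $u,v,w$. Its dual cone consists exactly of the metric costs. By property 4 and Farkas' lemma, $Q+K$ contains every Hamiltonian cycle. This polyhedron extends outside the nonnegative orthant. However, all its extreme points are extreme points of $Q$, and it has the same optimum as $Q$ for every metric cost.
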